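# Memorization in the Frozen Layers of Deep ReLU Networks: Exact Finite-Width Limits for Gradient Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang, Lei, Ying and Zhou recently proved minimax-optimal rates for gradient descent (GD) and stochastic gradient descent (SGD) with deep ReLU networks. Under their symmetric initialization, every layer below the last hidden one starts with zero gradient. We ask what these layers learn afterwards, and show that to leading order they memorize the training inputs. At width $m$ they move a distance of order $m^{-1/4}$. Their tangent kernel is a diagonal spike of height $m^{-1/2}$, and about $\sqrt m$ samples are needed to estimate their population gradient by averaging. We identify the leading constants through an explicit recursion for the neurons at the kink of the ReLU. The same recursion gives the finite-width bias of the whole trained network. It has order $m^{-1/2}$, whereas the expansions for smooth activations begin at order $m^{-1}$.

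*Keywords:* Deep ReLU networks, Symmetric initialization, Neural tangent kernel, Finite-width corrections, Memorization

## 1. Introduction

Wide networks trained by gradient methods follow kernel regression with the neural tangent kernel (NTK) [2]. Zhou et al. [1] used this principle to obtain optimal excess risk rates for deep ReLU networks of polynomial width. To start from the zero function, they duplicate each neuron of the last hidden layer and give the two copies opposite output weights.

This choice has a side effect. The backward signals of the twins cancel, so the first $L-1$ layers have zero gradient at initialization [1, Lemma 12]. These layers contain almost all the parameters of a deep network, yet their gradients contribute nothing to the limiting kernel. They do move once the twins separate, and [1] absorbs this motion into an error term.

**Motivation.** Since the theory is meant to describe deep networks, it is natural to look inside that error term.

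> *How far do the initially frozen layers move, and what do they learn?*

One might expect a small multiple of their usual NTK to reappear. We show that what appears instead is a kernel concentrated on the diagonal.

| Quantity | Bound from [1] | This paper |
|---|---|---|
| Displacement of the lower layers | $m^{-1/6}$ | $m^{-1/4}$, with its constant |
| Their kernel on the diagonal | $m^{-1/3}$ | $m^{-1/2}$, with its constant |
| Their kernel off the diagonal | $m^{-1/3}$ | $O(m^{-3/4}\sqrt{\log m})$ |
| Norm of its integral operator | $m^{-1/3}$ | $m^{-1}$, up to $\log^2m$ |
| Network minus its kernel iteration | $m^{-1/6}$ | $m^{-1/2}$, with its constant |

*Table 1. Dependence on the width, with the other parameters fixed.*

**Main contributions.**

- We bound the kernel of the lower layers, and their effect on the output, uniformly over inputs and training sets of every size (Theorem 1). The bounds cover the regime of [1] at each fixed depth and dimension.
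- For a fixed training set and number of steps, we find the exact limits of these quantities, and the first finite-width correction to the trained network (Theorem 2 and Corollary 3).
- We show that the gradient noise scale of the lower layers is $\sqrt m$ up to logarithms, while that of the last hidden layer is bounded (Corollary 4).

### 1.1 Technical Novelty

Call a pair of twins *split* at $x$ if exactly one of them is active there. About $\sqrt m$ pairs are split at a given input, and they carry almost all of the backward signal. Different inputs split different pairs, which produces the spike.

The difficulty is feedback. The lower layers move the preactivation of a split pair by $m^{-1/2}$, which is also the size of the window in which the pair is split. Their motion therefore cannot be discarded, even though it tends to zero.

We control it by a restricted isometry estimate, in the sense of [18], for the round trip from the last hidden layer down the network and back. On sparse vectors this round trip is nearly a scalar. The estimate holds for all sparse vectors at once, so the split pairs need not be independent of the weights. Each pair then reacts only to itself, and the deep network reduces to a recursion in two variables.

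### 1.2 Other Related Work

The exponent $1/6$ comes from counting changed activations in deep ReLU networks [3, 4, 5]. The finer count of order $\sqrt m$ is classical for one hidden layer [6]. Mirroring is used in [13]. When the whole network is mirrored, as in [14], no layer is frozen.

Expansions in $1/m$ for smooth activations are developed in [7, 8, 9], and optimal rates for smooth deep networks are proved in [20]. Hanin and Nica [10] compute moments of the ReLU NTK and of its first update. Closest to our mechanism, Geiger et al. [11] observed that kernel motion scales differently for the ReLU and for smooth activations. Williams et al. [12] showed that training points attract or repel the kinks of shallow univariate networks. Haas et al. [15] create spiky kernels deliberately by modifying the activation.

We take the test of resetting layers from [16] and the gradient noise scale from [17].

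## 2. Problem Formulation

Let $d,L\ge2$ and $m=2M$. The training examples $(x_i,y_i)_{i\le n}$ lie in $\mathbb S^{d-1}\times[-1,1]$. The population distribution is $\rho$, with input marginal $\rho_x$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_x)$. Unmarked norms are Euclidean or Frobenius.

Let $\sigma(a)=\max(a,0)$, with $\sigma'(a)=\mathbb I\{a\ge0\}$. Put $o^0(x)=x$ and
$$z^\ell=W^\ell o^{\ell-1},\qquad o^\ell=M^{-1/2}\sigma(z^\ell)\qquad(1\le\ell<L).$$
With $o=o^{L-1}$, the network is
$$f_W(x)=M^{-1/2}\sum_{r=1}^M\big[\sigma(\langle w_r^+,o(x)\rangle)-\sigma(\langle w_r^-,o(x)\rangle)\big].$$
The vectors $w_r^\pm$ are the rows of $W^L$, and $U=(W^1,\dots,W^{L-1})$ denotes the lower layers. Initially $w_r^+=w_r^-=w_r$, and the entries of $U$ and of the $w_r$ are independent standard Gaussians. This is the model of [1], with each twin named after its output weight.

**Definition 1 (GD and SGD).** Write $f_k=f_{W(k)}$. The iterates are
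$$W(k+1)=W(k)+\sum_ic_i(k)\,\partial f_k(x_i),\qquad c_i(k)=\eta\,p_i(k)\,(y_i-f_k(x_i)).$$
Here $p_i(k)=1/n$ for GD and $p_i(k)=\mathbb I\{i=i_k\}$ for SGD.

A subscript $k$ denotes evaluation at $W(k)$. We study the lower-layer gradient, its kernel, and the network with its lower layers reset:
$$\psi_k=\partial_Uf_k,\qquad \Lambda_{k,k'}(x,x')=\langle\psi_k(x),\psi_{k'}(x')\rangle,\qquad f_k^\circ=f_{(U(0),W^L(k))}.$$

Let $\Sigma^m(x,x')=\langle o_0(x),o_0(x')\rangle$. Since $\psi_0=0$, the initial NTK is
$$K^m(x,x')=\frac2M\Sigma^m(x,x')\sum_r\sigma'(\langle w_r,o_0(x)\rangle)\,\sigma'(\langle w_r,o_0(x')\rangle).$$
By the law of large numbers, $\Sigma^m$ and $K^m$ converge pointwise in probability to
$$\Sigma=\kappa^{\circ(L-1)}(\langle x,x'\rangle),\qquad K=\Sigma\cdot(1-\pi^{-1}\arccos\Sigma),$$
where $\kappa(a)=\pi^{-1}(\sqrt{1-a^2}+a(\pi-\arccos a))$. Off the diagonal, $0\le K\le\Sigma<1$.

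The kernel iteration is $g_0=0$ and
$$g_{k+1}=g_k+\sum_i\bar c_i(k)K(x_i,\cdot),\qquad\bar c_i(k)=\eta\,p_i(k)(y_i-g_k(x_i)).$$
Replacing $K$ by $K^m$ defines $g_k^m$.

Only the statements about the population use the following assumption. It holds for every bounded density on the sphere.

**Assumption 1.** Every ball of radius $\lambda$ has $\rho_x$-measure at most $c_\rho\lambda$.

Fix any $A\ge1$. Constants, including those in $\lesssim$, may depend on $d,L,A$ and $c_\rho$, and $m$ is assumed sufficiently large.

## 3. Main Results

### 3.1 Uniform Bounds for the Lower Layers

For $1\le t\le\sqrt m/\log^2m$, define the spike
$$\omega(x,x')=\frac{t^2}{m\|x-x'\|+t\sqrt m}+\frac{t^{3/2}\sqrt{\log m}}{m^{3/4}}.$$

**Theorem 1.** *With probability at least $1-m^{-A}$ over the initialization, the following hold for every training set, every run with $\sum_{k<T}\sum_i|c_i(k)|\le t$, all $k,k'\le T$ and all $x,x'$.*

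*(a) $|\Lambda_{k,k'}(x,x')|\lesssim\omega(x,x')\lesssim tm^{-1/2}$, and $\|U(k)-U(0)\|\lesssim t^{3/2}m^{-1/4}$.*

*(b) $|f_k(x)-f_k^\circ(x)|\lesssim t\max_{i\le n}\omega(x,x_i)$.*

*(c) Under Assumption 1,*
$$\|f_k-f_k^\circ\|_\rho\lesssim\frac{t^{5/2}\sqrt{\log m}}{m^{3/4}},\qquad\sup_{\|V\|=1}\big\|\langle V,\psi_k\rangle\big\|_\rho^2\lesssim\frac{t^2\log^2m}{m}.$$

**Remark 1.** Under the conditions of [1], their Lemmas 23 and 29 allow $t=2\eta T$ for GD and $t\asymp(\eta T)^{3/2}$ for SGD, with high probability. They assume $m\gtrsim(\eta T)^7$, so our restriction on $t$ holds.

**Remark 2.** The supremum in (c) is the norm of the integral operator of $\Lambda_{k,k}$. Homogeneity gives $\langle\partial_{W^1}f_k,W^1(k)\rangle=f_k$, and $\|W^1(k)\|^2\lesssim m$. The supremum is therefore at least a constant times $\|f_k\|_\rho^2/m$, so its power of $m$ is sharp.

### 3.2 Exact Limits

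Now fix the training set, $\eta$, $T$ and the SGD indices. Append finitely many test points $x_j$, $j>n$, with $p_j=c_j=\bar c_j=0$. Assume that all the points are distinct, and write $\Sigma_{ij}=\Sigma(x_i,x_j)$.

**Definition 2 (Kink recursion at $x_i$).** Let $G\sim\mathcal N(0,(\Sigma_{jj'}))$ be conditioned on $G_i=0$, with expectation $\mathbb E_i$. Given a starting point $u_0\in\mathbb R$, put
$$\epsilon_i=\mathbb I\{u_0\ge0\},\qquad\epsilon_j=\mathbb I\{G_j\ge0\}\ \ (j\ne i),\qquad h_k=\sum_{j\ne i}\bar c_j(k)\Sigma_{ij}\epsilon_j.$$
With $b_k^\pm=\mathbb I\{u_k^\pm\ge0\}$, define recursively
$$u_k^\pm=u_0\pm\sum_{k'<k}\big(h_{k'}+\bar c_i(k')b_{k'}^\pm\big)+v_k,\qquad v_k=(L-1)\sum_{k'<k}\bar c_i(k')(b_{k'}^+-b_{k'}^-).\tag{1}$$
For a function $F$ of this recursion, let $\mathcal I_i[F]=\pi^{-1/2}\,\mathbb E_i\int_{\mathbb R}F\,du_0$.

The $u_k^\pm$ are the rescaled preactivations of two twins near the kink, and $v_k$ is the shift caused by the lower layers. The deviation of this pair from the kernel model is
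$$\xi_{k,i}=\sigma(u_k^+)-\sigma(u_k^-)-2\epsilon_i\sum_{k'<k}(h_{k'}+\bar c_i(k'))$$
at $x_i$, and
$$\xi_{k,j}=\epsilon_j\Sigma_{ij}\sum_{k'<k}\bar c_i(k')(b_{k'}^++b_{k'}^--2\epsilon_i)$$
at $x_j$ for $j\ne i$. Define deterministic numbers $\Phi_k(x_j)$ by
$$\Phi_k(x_j)=\sum_i\mathcal I_i[\xi_{k,j}]-\eta\sum_{k'<k}\sum_ip_i(k')K(x_i,x_j)\Phi_{k'}(x_i).\tag{2}$$

**Theorem 2.** *Let $k,k'\le T$ and $m\to\infty$. The limits in (a)–(c) hold in probability.*

*(a) The rescaled lower-layer kernel becomes diagonal:*
$$\sqrt m\,\Lambda_{k,k'}(x_i,x_j)\to(L-1)\,\delta_{ij}\,\mathcal I_i\big[(b_k^+-b_k^-)(b_{k'}^+-b_{k'}^-)\big].$$
*Consequently, $\sqrt m\,\|U(k)-U(0)\|^2\to(L-1)^{-1}\sum_{i\le n}\mathcal I_i[v_k^2]$.*

*(b) The effect of resetting satisfies*
$$\sqrt m\,(f_k-f_k^\circ)(x_i)\to\mathcal I_i\big[\sigma(u_k^+)-\sigma(u_k^-)-\sigma(u_k^+-v_k)+\sigma(u_k^--v_k)\big].$$
*This limit is zero at every test point.*

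*(c) $\sqrt m\,(f_k-g_k^m)(x_j)\to\Phi_k(x_j)$.*

*(d) Averaged over the initialization, $\mathbb Ef_k(x_j)=g_k(x_j)+m^{-1/2}\Phi_k(x_j)+o(m^{-1/2})$.*

The next corollary shows that these orders are attained.

**Corollary 3.** *Consider GD with any distinct inputs and any $L\ge2$.*

*(a) For Lebesgue-almost every $(\eta,y)$ and every $k\ge2$, the limit of $m^{1/4}\|U(k)-U(0)\|$ is positive.*

*(b) If $k\ge2$ and $\bar c_j(k')>0$ for all $j\le n$ and $k'<k$, the limit in Theorem 2(b) is positive at every training point. This applies to positive labels and small $\eta k$.*

*(c) If $y_i\ne0$, then $\Phi_1(x_i)$ has the sign of $-y_i$, and $|\Phi_1(x_i)|\ge(\eta y_i/n)^2/(4\sqrt\pi)$.*

*(d) If $n=1$, then at every test point*
$$\Phi_2(x)=\frac{\eta^2y_1|y_1|}{2\sqrt\pi}\big[\eta K(x,x_1)-(1-\eta)\Sigma(x,x_1)\big].$$

For a block of parameters, let $\partial l$ be its gradient of $\frac12(f_k(x)-y)^2$ at a fresh example $(x,y)\sim\rho$. Its *noise scale* is $\mathfrak n=\mathbb E_\rho\|\partial l\|^2/\|\mathbb E_\rho\partial l\|^2$. An average of $B$ fresh gradients has relative mean squared error $(\mathfrak n-1)/B$.

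**Corollary 4.** *In the setting of Theorem 2, suppose that Assumption 1 holds and $\mathbb E_\rho[(g_k(x)-y)g_k(x)]\ne0$. With probability tending to one,*
$$\sqrt m/\log^2m\lesssim\mathfrak n(U)\lesssim\sqrt m,\qquad\mathfrak n(W^L)\lesssim1,$$
*with constants independent of $m$.*

Thus widening the network increases the amount of data that its lower layers need to see their population gradient.

**Discussion with the existing work.** The perturbation results [1, 3, 4, 5] give upper bounds, which do not distinguish training points from test points. The expansions [7, 8, 9] identify corrections of order $1/m$ by differentiating the network repeatedly. Theorem 2(d) and Corollary 3 show that no expansion in integer powers of $1/m$ holds for the present model. To our knowledge, Theorem 2 is the first exact determination of this leading correction for a deep ReLU network trained for an arbitrary fixed number of steps.

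## 4. Proofs of the Main Results

Section 4.1 collects properties of the initialization, and Section 4.2 follows the trajectory. Sections 4.3–4.5 prove the theorems and corollaries. The standard net arguments and concentration inequalities that we use can be found in [19].

### 4.1 Concentration at Initialization

Let $\Omega\in\mathbb R^{M\times m}$ have rows $w_r$, and put $z_k^L(x)=\Omega o_k(x)$. Write $D_k^\ell(x)=\operatorname{diag}\sigma'(z_k^\ell(x))$, and call its entries gates. Let $\bar W^\ell=M^{-1/2}W^\ell(0)$ for $2\le\ell<L$, and $\bar W^L=M^{-1/2}\Omega$.

Let $\mathcal B$ be the set of products of at most $4L$ factors $D_0^\ell(x)$, $\bar W^\ell$ or $(\bar W^\ell)^\top$ with $\ell<L$, including the identity. Once the earlier gates are fixed, a layer thresholds $m$ linear functions of $x\in\mathbb R^d$. It therefore has at most $(em)^d$ patterns, and $|\mathcal B|\le m^C$. The set $\mathcal B$ is independent of $\Omega$.

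For a vector, $\|\cdot\|_{(N)}$ is the largest norm of $N$ of its coordinates. For a matrix, it is the largest operator norm of an $N\times N$ submatrix. Thus $\|Bs\|_{(N)}\le\|B\|_{(N)}\|s\|$ when $s$ has at most $N$ nonzero entries.

**Lemma 5.** *With probability at least $1-m^{-A}$, the following hold for all $x\ne x'$, $\lambda\ge1$ and $1\le N\le m/\log m$.*

*(a) $\|W^\ell(0)\|_{op}\lesssim\sqrt m$ for $\ell\le L$.*

*(b) $\#\{r:|z_{0,r}^\ell(x)|\le\lambda/\sqrt m\}\lesssim\lambda\sqrt m$ for $\ell\le L$.*

*(c) $\#\{r:\max(|z_{0,r}^L(x)|,|z_{0,r}^L(x')|)\le\lambda/\sqrt m\}\lesssim\lambda^2/\|x-x'\|+\log m$.*

*(d) For every $B\in\mathcal B$,*
$$\|M^{-1/2}\Omega B\|_{(N)}+M^{-1}\|\Omega B\Omega^\top-\operatorname{tr}(B)I\|_{(N)}\lesssim\sqrt{N\log m/m}.$$

*(e) For $\ell<L$ and every matrix $V$ of the shape of $W^\ell$,*
$$\sum_r\sup_{x,\,B\in\mathcal B}\langle w_r,BVo_0^{\ell-1}(x)\rangle^2\lesssim m\log m\,\|V\|^2.$$

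*Proof.* Part (a) is the standard Gaussian matrix bound. It implies that the members of $\mathcal B$ have bounded operator norm, that $o_0^\ell$ is $C$-Lipschitz, and that $z_0^\ell$ is $C\sqrt m$-Lipschitz. Take an $m^{-2}$-net of the sphere of size $m^C$. By Bernstein's inequality, layer by layer, $\|o_0^\ell\|\in[1/2,2]$ on the net, except with exponentially small probability.

For (b) and (c), the Lipschitz bound reduces the claim to net points and dyadic $\lambda\le C\sqrt m$. Note that (c) is trivial when $\|x-x'\|\le1/m$. Given the preceding layers, the count in (b) is binomial with mean $O(\lambda\sqrt m)$. Chernoff's bound and a union bound prove (b).

For (c), we first show that a layer does not collapse angles. Let $p,p'$ be unit vectors at angle $\theta$, and let $W$ have $m$ standard Gaussian rows. With probability $1-Ce^{-cm}$,
$$\inf_{a\in\mathbb R}\|\sigma(Wp')-a\sigma(Wp)\|\ge c\sqrt m\,\|p-p'\|.\tag{3}$$
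If $\theta>\pi/4$, a constant fraction of the rows satisfy $\langle w,p\rangle\le0$ and $\langle w,p'\rangle\ge1$, which suffices. Otherwise write $p'=p\cos\theta+p^\perp\sin\theta$. A constant fraction of the rows have $\langle w,p\rangle\ge2$ and $\langle w,p^\perp\rangle\in[1,2]$, and likewise with $[-2,-1]$. On both groups, the coordinate in (3) equals
$$(\cos\theta-a)\langle w,p\rangle+\sin\theta\,\langle w,p^\perp\rangle.$$
For each $a$, its absolute value is at least $\sin\theta$ throughout one of the groups. This proves (3).

Iterating (3) gives $\operatorname{dist}(o_0(x'),\mathbb Ro_0(x))\gtrsim\|x-x'\|$ for all pairs in the net. Given $U(0)$, the pair $(z_{0,r}^L(x),z_{0,r}^L(x'))$ therefore has density at most $C/\|x-x'\|$. The count in (c) is binomial with mean $O(\lambda^2/\|x-x'\|)$, and Chernoff's bound applies again.

For (d), condition on $U(0)$ and fix unit vectors $p,p'$. The variable $M^{-1/2}p^\top\Omega Bp'$ is centered Gaussian with variance $O(1/m)$. The Gaussian quadratic form $p^\top\Omega B\Omega^\top p'$ has mean $\langle p,p'\rangle\operatorname{tr}B$. Its matrix $pp'^\top\otimes B$ has operator norm $O(1)$ and Frobenius norm $O(\sqrt m)$. By the Hanson–Wright inequality, it deviates from its mean by at most $C(\sqrt{ma}+a)$ with probability $1-2e^{-a}$. Take $a=C'N\log m$ and a union bound over $B$, the two supports and $1/4$-nets on them. There are $e^{CN\log m}$ choices.

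For (e), choose $B_r\in\mathcal B$ and a net point $\hat x_r$ for each $r$, and a unit vector $\alpha\in\mathbb R^M$. The matrix
$$X=\sum_r\alpha_rB_r^\top w_r\,o_0^{\ell-1}(\hat x_r)^\top$$
has $\mathbb E\|X\|^2\lesssim m$ given $U(0)$, and $\|X\|$ is a $C$-Lipschitz function of $\Omega$. Gaussian concentration gives $\|X\|\lesssim\sqrt{m\log m}$ simultaneously for all $e^{Cm\log m}$ choices with $\alpha$ in a $1/2$-net. Pairing $X$ with $V$ and maximizing over $\alpha$ proves (e) on the net. Passing to all $x$ changes each inner product by $O(m^{-3/2}\|V\|)$. ∎

### 4.2 A Useful Lemma

Define the initial propagators by $P^{\ell,\ell}=I$ and $P^{h+1,\ell}=\bar W^{h+1}D_0^hP^{h,\ell}$. Then $P^{L,\ell}=M^{-1/2}\Omega B^\ell$, where $B^\ell=D_0^{L-1}P^{L-1,\ell}\in\mathcal B$. Put
$$\Theta^m(x,x')=\sum_{\ell<L}\langle o_0^{\ell-1}(x),o_0^{\ell-1}(x')\rangle\,M^{-1}\operatorname{tr}\big(B^\ell(x)B^\ell(x')^\top\big).$$
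This function is bounded on the event of Lemma 5.

For the last hidden layer, define the following functions of $x$:
$$Z_{k,r}^\pm=\sqrt M\langle w_r^\pm(k),o_k\rangle,\qquad\widetilde Z_{k,r}^\pm=\sqrt M\langle w_r^\pm(k),o_0\rangle,\qquad Y_k=\sqrt M\,\Omega(o_k-o_0).$$
Let $Z_{0,r}$ be the common initial value of $Z^\pm_{k,r}$. The gates are $e_{k,r}^\pm=\mathbb I\{Z_{k,r}^\pm\ge0\}$, and $s_k=e_k^+-e_k^-$ marks the split pairs.

Set $N=\lceil C_*t\sqrt m\rceil$ and $E=N\sqrt{\log m/m}$, for a constant $C_*\ge1$ chosen below. The range of $t$ ensures
$$E^2=o(N),\qquad t\le E,\qquad tN/m\le E.\tag{4}$$

**Lemma 6.** *On the event of Lemma 5, every run in Theorem 1 satisfies the following for all $k\le T$, $\ell<L$, $r\le M$ and $x$.*

*(a) $\|W^\ell(k)-W^\ell(0)\|\lesssim t\sqrt{N/m}$, $\ \|o_k^\ell-o_0^\ell\|\lesssim t\sqrt N/m$, and $\|w_r^\pm(k)-w_r\|\lesssim t/\sqrt m$.*

*(b) $Y_k(x)=\sum_{k'<k}\sum_ic_i(k')\Theta^m(x,x_i)s_{k'}(x_i)+R_k(x)$, with $\|R_k(x)\|_{(N)}\lesssim tE$.*

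*(c) For a sufficiently large constant $C_1$, let*
$$\mathcal N(x)=\{r:|Z_{0,r}(x)|\le C_1t\},\qquad\mathcal E_k(x)=\{r:|R_{k,r}(x)|>t\},\qquad F_k=\mathcal N\cup\mathcal E_k.$$
*Then $|\mathcal E_k|\lesssim E^2$ and $|F_k|\le N$. For $r\notin F_k$, the numbers $Z_{k,r}^\pm$, $\widetilde Z_{k,r}^\pm$ and $\widetilde Z_{k,r}^\pm+Y_{k,r}$ all have the sign of $Z_{0,r}$. In particular, $s_k$ is supported on $F_k$.*

*(d) In Frobenius norm,*
$$\partial_{W^\ell}f_k(x)=M^{-1/2}P^{L,\ell}(x)^\top s_k(x)\,o_0^{\ell-1}(x)^\top+O(E/\sqrt m).$$

*Proof.* We use induction on $k$, and prove at the same time that at most $N$ gates differ from their initial values in each lower layer. The case $k=0$ follows from Lemma 5(b). Assume the claims at all earlier times.

*Displacements.* By (c), (d) and $E^2=o(N)$, the earlier lower-layer gradients have norm at most $C\sqrt{N/m}$. For large $m$, this $C$ does not depend on the constant in (d). Summing bounds $\Delta^\ell=W^\ell(k)-W^\ell(0)$ as claimed. All weight matrices thus keep operator norm $O(\sqrt m)$. It follows that $\|o_k^\ell\|\lesssim1$ and $\|o_k^\ell-o_0^\ell\|\lesssim m^{-1/2}\max_{h<L}\|\Delta^h\|$. The last bound in (a) follows from
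$$w_r^\pm(k)-w_r=\pm M^{-1/2}\sum_{k'<k}\sum_ic_i(k')e_{k',r}^\pm(x_i)\,o_{k'}(x_i).\tag{5}$$

*Forward pass.* Let $\zeta^\ell=z_k^\ell-z_0^\ell$ and $\chi^\ell=\sigma(z_k^\ell)-\sigma(z_0^\ell)-D_0^\ell\zeta^\ell$. The vector $\chi^\ell$ is supported on the changed gates, and $|\chi_q^\ell|\le|\zeta_q^\ell|$. Unrolling the layers gives, for $h\le L$,
$$\zeta^h=\sum_{\ell\le\min(h,L-1)}P^{h,\ell}\Delta^\ell o_k^{\ell-1}+\sum_{\ell<h}P^{h,\ell+1}\bar W^{\ell+1}\chi^\ell.\tag{6}$$
By (a), (4) and the earlier instances of (d),
$$\sqrt M\Delta^\ell o_k^{\ell-1}(x)=\sum_{k'<k}\sum_ic_i(k')\langle o_0^{\ell-1}(x_i),o_0^{\ell-1}(x)\rangle P^{L,\ell}(x_i)^\top s_{k'}(x_i)+O(tE).\tag{7}$$

If $h<L$, then $P^{h,\ell}(x)P^{L,\ell}(x_i)^\top=(M^{-1/2}\Omega B)^\top$ for some $B\in\mathcal B$. By Lemma 5(d), it maps $s_{k'}(x_i)$ to a vector with $\|\cdot\|_{(N)}\lesssim E$. Hence
$$\sqrt M\|\zeta^h\|_{(N)}\lesssim tE+\sqrt M\sum_{\ell<h}\|\chi^\ell\|.$$
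Now proceed upward through the layers. If each layer $\ell<h$ has at most $N$ changed gates, then $\|\chi^\ell\|\le\|\zeta^\ell\|_{(N)}$, and so $\sqrt M\|\zeta^h\|_{(N)}\lesssim tE$. Only $O(E^2)=o(N)$ coordinates of $\zeta^h$ can then exceed $t/\sqrt M$ in absolute value. Every other changed gate has $|z_{0,q}^h|\le t/\sqrt M$. By Lemma 5(b), there are at most $N/2$ of these when $C_*$ is large. So layer $h$ also has at most $N$ changed gates.

For $h=L$, insert (7) into (6) and apply the second estimate of Lemma 5(d) with $B=B^\ell(x)B^\ell(x_i)^\top$. Since $Y_k=\sqrt M\zeta^L$, this proves (b).

It follows that $|\mathcal E_k|\lesssim E^2$. Outside $\mathcal E_k$ we have $|Y_{k,r}|\le Ct$, so by (a) all the numbers listed in (c) are within $Ct$ of $Z_{0,r}$. Choose $C_1$ larger than this constant. Then choose $C_*$ so that Lemma 5(b) gives $|\mathcal N|\le N/2$. This proves (c).

*Backward pass.* Let $\gamma^\ell=\partial f_k/\partial o^\ell$. By the last bound in (a),
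$$\gamma^{L-1}=M^{-1/2}\Omega^\top s_k+O(t),\qquad\gamma^{\ell-1}=M^{-1/2}W^\ell(k)^\top D_k^\ell\gamma^\ell.$$
Suppose that $\gamma^\ell=(P^{L,\ell+1}\bar W^{\ell+1})^\top s_k+O(E)$, as is true for $\ell=L-1$. The main term has norm $O(\sqrt N)$, and has $\|\cdot\|_{(N)}\lesssim E$ by Lemma 5(d). Replacing $D_k^\ell$ by $D_0^\ell$ therefore costs $O(E)$, and
$$D_k^\ell\gamma^\ell=(P^{L,\ell})^\top s_k+O(E).$$
Replacing $W^\ell(k)$ by $W^\ell(0)$ in $\gamma^{\ell-1}$ costs $O(tN/m)=O(E)$, so the hypothesis passes to $\ell-1$.

Finally, $\partial_{W^\ell}f_k=M^{-1/2}D_k^\ell\gamma^\ell(o_k^{\ell-1})^\top$, and (a) lets us replace $o_k^{\ell-1}$ by $o_0^{\ell-1}$. This proves (d). The backward pass used only (a) and the bounds $N$ on the changed gates and split pairs. Its constant therefore does not grow with $k$, which closes the induction. ∎

### 4.3 Proof of Theorem 1

Lemma 5(b,c) gives
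$$|\mathcal N(x)\cap\mathcal N(x')|\lesssim\frac{t^2}{\|x-x'\|+t/\sqrt m}+\log m.\tag{8}$$
Since $E^2\lesssim E\sqrt N\asymp t^{3/2}m^{1/4}\sqrt{\log m}$, we obtain $|F_k(x)\cap F_{k'}(x')|\lesssim m\,\omega(x,x')$. By Lemmas 6(d) and 5(d),
$$\Lambda_{k,k'}(x,x')=M^{-1}\Theta^m(x,x')\langle s_k(x),s_{k'}(x')\rangle+O(E\sqrt N/m).\tag{9}$$
Together with Lemma 6(a), this proves (a).

For (b), Lemma 6(a) gives $Z_{k,r}^\pm=\widetilde Z_{k,r}^\pm+Y_{k,r}+O(t^2\sqrt N/m)$. The function $a\mapsto\sigma(\widetilde Z_{k,r}^++a)-\sigma(\widetilde Z_{k,r}^-+a)$ is $1$-Lipschitz. For $r\notin F_k(x)$ it takes equal values at $0$ and $Y_{k,r}$. Using Lemma 6(b),
$$\begin{aligned}|f_k-f_k^\circ|(x)&\lesssim\frac1m\sum_{r\in F_k(x)}|Y_{k,r}(x)|+\frac{t^2\sqrt N}m\\&\lesssim\sum_{k'<k}\sum_i|c_i(k')|\,\omega(x,x_i)+\frac{tE\sqrt N}m.\end{aligned}\tag{10}$$
This proves (b).

Assumption 1 implies $\int(\|x-x'\|+\lambda)^{-2}d\rho_x(x)\lesssim1/\lambda$. Hence $\|\omega(\cdot,x_i)\|_\rho\lesssim t^{3/2}m^{-3/4}\sqrt{\log m}$, and (10) gives the first bound in (c).

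For the second, it suffices to treat one layer $\ell$ and $\|V\|=1$. Let $a_r=\sup_x|\langle w_r,B^\ell(x)Vo_0^{\ell-1}(x)\rangle|$, so that $\|a\|^2\lesssim m\log m$ by Lemma 5(e). In Lemma 6(d), the coordinates in $\mathcal E_k(x)$ contribute a matrix of norm $O(E/\sqrt m)$. Thus
$$|\langle V,\partial_{W^\ell}f_k(x)\rangle|\le M^{-1}(Ja)(x)+CE/\sqrt m,\qquad(Ja)(x)=\sum_{r\in\mathcal N(x)}a_r.$$
Regard $J$ as an operator from $\mathbb R^M$ to $L^2(\rho_x)$. The kernel of $JJ^*$ is the left side of (8). Its row integrals are $O(t^2\log m)$ by Assumption 1, so Schur's test gives $\|J\|^2\lesssim t^2\log m$. The second bound follows. ∎

### 4.4 Proof of Theorem 2

Constants may now also depend on the fixed points, $\eta$ and $T$. Work on the event of Lemma 5. By (5), $|f_k|\lesssim\sum_{k'<k}\sum_i|c_i(k')|$. Induction on $k$ therefore lets us apply Lemma 6 with a constant $t$.

**Step 1: the feedback coefficient.** We claim that $\Theta^m(x,x)\to L-1$ in probability. Fix $\ell$ and let $Q_h=D_0^hP^{h,\ell}$. Then $\|Q_\ell\|^2/M\to1$. If $\tilde w_q$ are the rows of $W^h(0)$, then
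$$\|Q_h\|^2=M^{-1}\sum_{q\le m}\mathbb I\{\langle\tilde w_q,o_0^{h-1}\rangle\ge0\}\,\|Q_{h-1}^\top\tilde w_q\|^2.$$
Condition on the earlier layers, with $o_0^{h-1}\ne0$. By the symmetry $\tilde w_q\mapsto-\tilde w_q$, the mean is $\|Q_{h-1}\|^2$. The variance is $O(\|Q_{h-1}\|^4/m)$. Hence $\|B^\ell\|^2/M\to1$. Since also $\|o_0^{\ell-1}\|\to1$, the claim follows.

**Step 2: classification of the pairs.** By (5) and Lemma 6(a),
$$Z_{k,r}^\pm(x_j)=Z_{0,r}(x_j)\pm\sum_{k'<k}\sum_ic_i(k')\Sigma_{ij}^me_{k',r}^\pm(x_i)+Y_{k,r}(x_j)+O(m^{-3/4}).\tag{11}$$
Call $r$ *bad* if it belongs to two of the sets $\mathcal N(x_j)$, or if $|R_{k,r}(x_j)|>m^{-1/8}$ for some $j,k$. By (8) and Lemma 6(b), there are $O(m^{1/4}\log m)$ bad pairs.

Call any other pair *$i$-critical* if it lies in $\mathcal N(x_i)$, and *ordinary* if it lies in none of these sets. There are $O(\sqrt m)$ critical pairs. By Lemma 6(c), unless $r$ is bad or $j$-critical, both of its gates at $x_j$ keep their initial value $\epsilon_{rj}$.

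Define
$$\hat\xi_{k,j}^r=\sigma(Z_{k,r}^+(x_j))-\sigma(Z_{k,r}^-(x_j))-2\epsilon_{rj}\sum_{k'<k}\sum_ic_i(k')\Sigma_{ij}^m\epsilon_{ri}.$$
This is $O(1)$ for every pair, because $Y$ cancels in $Z^+-Z^-$. For ordinary pairs it is $O(m^{-3/4})$. Averaging over $r$ and subtracting the recursion for $g_k^m$ gives the identity
$$(f_k-g_k^m)(x_j)=\frac1M\sum_r\hat\xi_{k,j}^r-\eta\sum_{k'<k}\sum_ip_i(k')K^m(x_i,x_j)(f_{k'}-g_{k'}^m)(x_i).\tag{12}$$
Consequently
$$|f_k-g_k^m|(x_j)\le Cm^{-1/2}.\tag{13}$$
Since $K^m\to K$, we conclude that $c_i(k)\to\bar c_i(k)$ in probability.

**Step 3: the critical pairs.** Given $U(0)$, the vectors $(\langle w_r,o_0(x_j)\rangle)_j$ are independent with law $\mathcal N(0,(\Sigma^m_{jj'}))$. Fix a bounded interval $I$ and a pattern $\tau=(\tau_j)_{j\ne i}$. The number of pairs with $Z_{0,r}(x_i)\in I$ and $(\epsilon_{rj})_{j\ne i}=\tau$ is conditionally binomial. After multiplication by $\sqrt m/M$, its variance tends to zero and its mean tends to
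$$\pi^{-1/2}\,|I|\;\mathbb P\big((\epsilon_j)_{j\ne i}=\tau\mid G_i=0\big).\tag{14}$$
Here the conditional probabilities converge because each limiting conditional variance $1-\Sigma_{ij}^2$ is positive.

An $i$-critical pair is never split at $x_j$ for $j\ne i$. By Lemma 6(b), Step 1 and (11), the triple $(Z_{k,r}^+,Z_{k,r}^-,Y_{k,r})(x_i)$ satisfies (1) with its own gates. The additive errors tend to zero in probability, uniformly in $r$.

It remains to handle the discontinuities of (1). The differences $u_0-u_k^\pm$, for $k\le T$, take values in a finite set $\mathcal Z$. If $\operatorname{dist}(u_0,\mathcal Z)>\delta$, then all $|u_k^\pm|>\delta$. Once the errors are below $\delta$, induction on $k$ shows that a pair starting at such a point has exactly the gates of (1). By (14), the remaining pairs have rescaled mass $O(\delta)$ in the limit.

Every integrand in Theorem 2 and in (2) is bounded and piecewise continuous in $u_0$. It vanishes for $|u_0|>C_1t$ when $C_1$ is large. Letting $m\to\infty$ and then $\delta\to0$, we see that $\sqrt m/M$ times the corresponding sum over $i$-critical pairs converges to its $\mathcal I_i$-value. Bad pairs contribute $o(1)$ on this scale.

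**Step 4: parts (a)–(c).** For $i=j$, apply Step 3 to (9). For $i\ne j$, use Theorem 1(a). The limit of the displacement follows by expanding
$$\|U(k)-U(0)\|^2=\Big\|\sum_{k'<k}\sum_ic_i(k')\psi_{k'}(x_i)\Big\|^2.$$

For (b), $(f_k-f_k^\circ)(x_i)$ is the average over $r$ of $\sigma(Z^+)-\sigma(Z^-)-\sigma(\widetilde Z^+)+\sigma(\widetilde Z^-)$. Each term is $O(1)$, and is $O(m^{-3/4})$ outside $F_k(x_i)$. Since $\widetilde Z^\pm=Z^\pm-Y+O(m^{-3/4})$, Step 3 gives the limit. At a test point, $v_k=0$.

For (c), equation (11) shows that on $i$-critical pairs $\hat\xi_{k,j}^r$ has the form $\xi_{k,j}$, up to $o(1)$. Multiplying (12) by $\sqrt m$ and passing to the limit gives (2).

**Step 5: part (d).** Always, $|f_k(x)|+|g_k^m(x)|\le C(1+\|W(0)\|)^q$ for some $q$ depending only on $L$ and $T$. For large $A$, the Cauchy–Schwarz inequality shows that the complement of the event of Lemma 5 contributes $o(m^{-1/2})$ to the expectations. On that event, (13) permits bounded convergence. Thus $\sqrt m\,\mathbb E(f_k-g_k^m)(x_j)\to\Phi_k(x_j)$.

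It remains to show that $\mathbb Eg_k^m-g_k=O(1/m)$. Given the earlier layers, the Gram matrix of $(o_0^\ell(x_i),o_0^\ell(x_j))$ is an average of $m$ independent subexponential terms. Its conditional mean is a function of the preceding Gram matrix. This function has linear growth and is smooth near positive definite matrices.

The input Gram matrix is deterministic, and for $i\ne j$ all later limits are positive definite. Taylor expansion and induction over the layers therefore give errors with mean $O(1/m)$ and with every $L^p$-norm $O(m^{-1/2})$, $p<\infty$. The same argument applies at the last layer to $K^m(x_i,x_j)$. For $i=j$ it applies to the squared norms, whose conditional means are linear.

Since $g_k^m(x_j)$ is a polynomial in the entries of $K^m$, one more Taylor expansion finishes the proof. ∎

### 4.5 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Write $h=h_0$ and $c=\bar c_i(0)=\eta y_i/n$. Then $v_1=0$ and $u_1^\pm=u_0\pm(h+c\epsilon_i)$. Up to endpoints, the pair is split at time one exactly when
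$$-|h|<u_0<|h+c|.\tag{15}$$
This interval has length at least $|c|$.

(a) Let $\mathbf K$ be the training Gram matrix, so that $\bar c(k)=\frac\eta n(I-\frac\eta n\mathbf K)^ky$. On (15), for $k\ge2$,
$$v_k=(L-1)\tfrac\eta n\big(q(I-\tfrac\eta n\mathbf K)y\big)_i$$
for a nonzero polynomial $q$ with coefficients in $\{0,\pm1\}$. This expression is a nonzero polynomial in $(\eta,y)$, since $(\mathbf K^{\deg q})_{ii}\ge1$. There are countably many $q$. So for almost every $(\eta,y)$ we have $v_k\ne0$ on (15), and $\mathcal I_i[v_k^2]>0$.

(b) Here all $h_{k'}\ge0$, so $u_k^+\ge u_k^-$ and $v_k\ge0$. The integrand is $\varphi(v_k)-\varphi(0)$ for the nondecreasing function
$$\varphi(a)=\sigma(u_k^+-v_k+a)-\sigma(u_k^--v_k+a).$$
For $0<u_0<c$ we have $v_k>0$ and $u_k^+-v_k>0>u_k^--v_k$. Thus $\varphi'(0)=1$, and the integrand is strictly positive there.

(c) Integrating over $u_0<0$ and $u_0\ge0$ separately gives
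$$\Phi_1(x_i)=-\frac1{2\sqrt\pi}\,\mathbb E_i\big[(h+c)|h+c|-h|h|\big].$$
The bracket has the sign of $c$ and absolute value at least $c^2/2$.

(d) In the recursion at a test point, $u_k^\pm=u_0\pm H_k$ with $H_k=\sum_{k'<k}h_{k'}$. The calculation in (c) shows that this recursion contributes zero to (2). In the recursion at $x_1$, we have $h_k=0$, $\mathbb E_1\epsilon_j=1/2$ and
$$\int(b_1^++b_1^--2\epsilon_1)\,du_0=-|c|.$$
Substitute these, $\bar c_1(1)=(1-\eta)c$ and $\Phi_1(x_1)=-c|c|/(2\sqrt\pi)$ into (2). ∎

*Proof of Corollary 4.* At a test point $x$, Theorem 2(a) gives
$$\sqrt m\,\|\psi_k(x)\|^2\to\frac{2(L-1)}{\sqrt\pi}\,\mathbb E_x\Big|\sum_{j\le n}\alpha_j\Sigma(x,x_j)\epsilon_j\Big|,\qquad\alpha_j=\sum_{k'<k}\bar c_j(k').\tag{16}$$
We first show that this limit is positive whenever $g_k(x)\ne0$.

For three distinct unit vectors $p$, the functions $w\mapsto\sigma(\langle w,p\rangle)$ are linearly independent. Indeed, one of the vectors is parallel to neither of the others, so its kink cannot cancel, and the other two functions have different supports. By induction on depth, $\Sigma$ is positive definite on any three distinct points.

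After conditioning on $G_x=0$, the $G_j$ are therefore pairwise nonproportional. The $\epsilon_j$ are indicators of half-spaces with distinct boundaries, and are linearly independent. If (16) vanishes, then every $\alpha_j\Sigma(x,x_j)$ vanishes, and so $g_k(x)=0$.

Under Assumption 1, almost every $x$ is a test point. The hypothesis implies that $(g_k(x)-y)g_k(x)\ne0$ with positive probability. By (16), Theorem 1(a) and bounded convergence, $\sqrt m\,\mathbb E_\rho\|\partial_Ul\|^2$ has a positive finite limit.

Theorem 1(c) gives $\|\mathbb E_\rho\partial_Ul\|^2\lesssim\log^2m/m$. Pairing with $W^1(k)$ as in Remark 2 gives
$$\|\mathbb E_\rho\partial_Ul\|^2\gtrsim m^{-1}\big(\mathbb E_\rho[(f_k-y)f_k]\big)^2\gtrsim m^{-1}.$$
This proves both bounds on $\mathfrak n(U)$.

For the last layer, the numerator of the noise scale is bounded, and $\|W^L(k)-W^L(0)\|\lesssim1$. A split pair has $|\langle w_r,o_k\rangle|\lesssim m^{-1/2}$. Hence, by homogeneity,
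$$\langle\partial_{W^L}f_k,W^L(k)-W^L(0)\rangle=f_k-M^{-1/2}\sum_rs_{k,r}\langle w_r,o_k\rangle=f_k+O(m^{-1/2}).$$
Multiplying by $f_k-y$ and integrating shows that the denominator is bounded below. ∎

## 5. Discussion on the Indirect Effect of the Lower Layers

At order $m^{-1/2}$, resetting the lower layers affects no fixed test point. Their training nevertheless reaches test points indirectly, because it changes the residuals and gates at the training points, which drive the last layer.

This effect can also be computed. If $U$ is held fixed throughout training, then $Y_k=0$, and the proof of Theorem 2(c) applies with $v_k=0$ in (1). Call the resulting correction $\Phi_k^{\rm fix}$.

Take $n=1$, $y_1>0$, $L\ge3$ and $\eta\le1/5$, and put $c=\eta y_1$. The first step switches off the negative twin for $0\le u_0<c$. The second step switches it on again if the lower layers are trained, since $(L-1)\bar c_1(1)\ge c$. This raises $\Phi_2(x_1)$ by $c^2/(2\sqrt\pi)$ and raises $\int(b_2^++b_2^--2\epsilon_1)\,du_0$ by $c$. By (2), at every test point,
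$$\Phi_3(x)-\Phi_3^{\rm fix}(x)=\frac{c^2}{2\sqrt\pi}\big[(1-\eta)^2\Sigma(x,x_1)-\eta K(x,x_1)\big]>0.$$
Thus the difference between training and never training the lower layers can also have exact order $m^{-1/2}$.

## 6. Conclusion

Under the symmetric initialization of [1], the lower layers receive their gradient from the few twins that straddle the kink of the ReLU. They move by $m^{-1/4}$ and, to leading order, store a separate correction for each training input. The recursion (1) describes this process and gives a finite-width bias of order $m^{-1/2}$ for the whole network.

We have not tracked the dependence of Theorem 1 on depth and dimension, and we do not claim that its $m^{-3/4}$ remainder is sharp. Exact limits when $n$ and $T$ grow with $m$, and for non-symmetric initialization, remain open.
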